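# Interpolation and Decidability for Arrays with MaxDiff, Sums, Shifts and Convolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the theory of arrays with maxdiff, over Presburger indexes and real closed elements, by pointwise addition, convolution, convolution inverses and solutions of contractive polynomial recurrences. Range sums, constant arrays and shifts by symbolic offsets become terms, and arrays can still be read and written at arbitrary indexes. The theory is given by universal axioms that hold for ordinary arrays. We prove that its quantifier-free fragment is decidable and has general quantifier-free interpolation, with computable interpolants. No complexity bound is obtained. Both results refer to all models of the axioms. Satisfiability in the standard model alone is undecidable, but we show that the two notions agree on two fragments, one of which contains the original maxdiff theory over linear integer arithmetic. The proofs treat maxdiff as a valuation.

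## 1 Introduction

Interpolation-based model checkers [19] look for invariants among the formulae that separate the two halves of an infeasible execution. To run such a search inside an SMT solver, one wants a theory with a decidable quantifier-free fragment and quantifier-free interpolants. The theory must also be able to express the invariants.

McCarthy's extensional arrays lack quantifier-free interpolants [15]. They acquire them once a function `diff` returns some index where two arrays differ [3]. Ghilardi, Gianola and Kapur [11] required `diff` to return the *largest* such index. A quantifier-free formula can then say that two arrays agree beyond a loop counter. Later work treats contiguous arrays [12], and pointwise relations and cardinalities [22]. The array property fragment [2], on the other hand, is not closed under interpolation [14]. The search for expressive array theories that are both decidable and interpolating is singled out as a challenge in [12].

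These interpolating theories relate unbounded parts of two arrays by comparing cells at the *same* index. Numerical loops accumulate sums, read at offsets and evaluate recurrences. Decidable logics with sums or folds exist [6,21], but we know of no quantifier-free interpolation theorem for them. Merely allowing a quantified read $a[i+1]$ makes the array property fragment undecidable [2].

We introduce a theory $\mathcal{ARC}$ in which such computations are terms. An array is identified with its generating function $\sum_i a[i]X^i$. Shifting is then multiplication by $X^{-k}$, and forming suffix sums is multiplication by $u=(1-X^{-1})^{-1}$. The index $\mathtt{diff}(a,b)$ is the degree $|a-b|$. Figure 1 gives an example.

```
// a, s, w vanish above N;  k >= 0 is a symbolic parameter
for I := N downto 0 do  s[I] := s[I+1] + a[I];
for I := N downto 0 do  w[I] := w[I+1] + a[I] - a[I+k];
assert (j >= 0  ->  w[j] = s[j] - s[j+k]);
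```

*Fig. 1. Sliding window sums. The loops maintain $|s-ua|\le I$ and $|w-u(1-X^{-k})a|\le I$. Their exit conditions, with $k\ge0$, contradict the negated assertion. An interpolant, which does not mention $a$, is $|w-(1-X^{-k})s|<0$.*

The main results are the following.

- $\mathcal{ARC}$ has strong amalgamation, hence general quantifier-free interpolation (Theorem 2).
- Quantifier-free satisfiability modulo $\mathcal{ARC}$ is decidable (Theorem 3).
- Interpolants can be computed by a terminating hierarchical procedure (Theorem 4).

As in [11], satisfiability means satisfiability in some model of the axioms. Every proof and every interpolant is therefore valid for ordinary arrays. Some truths about ordinary arrays are not provable, and this is unavoidable for a decidable theory in this language. We prove completeness for two fragments and for a class of loop programs (Theorem 5 and Corollary 2). Replacing an undecidable standard model by a decidable axiomatic theory is also the approach of [17] to nonlinear arithmetic.

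The generating function view underlies Rutten's stream calculus [25], and Ruess [24] decides a first-order logic of streams through real closed valued fields. The Ax–Kochen–Ershov theorems [1,7,10] handle symbolic degrees and leading coefficients. These decidability results do not allow reading or writing a cell at an arbitrary symbolic index. The closest work in that direction is by Kartas [16], who equips valued fields with a constant-coefficient functional, without a sort of symbolic exponents $X^i$. He proves that the resulting theory has no model companion, and that Laurent series over an infinite field have an undecidable first-order theory in this language. Our positive results are at the quantifier-free level.

Section 2 recalls background and Section 3 defines the theory. Sections 4 and 5 prove amalgamation, Sections 6 and 7 give the algorithms, and Section 8 discusses the standard model. Two technical lemmas are proved in the Appendix.

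## 2 Formal Preliminaries

*Interpolation and amalgamation.* A theory $T$ has **general quantifier-free interpolation** if the following holds. Let $A,B$ be ground formulae, possibly with additional free constant, function and relation symbols, such that $A\wedge B$ is $T$-unsatisfiable. Then there is a ground $\theta$ with $A\vdash_T\theta$ and $\theta\vdash_T\neg B$ whose free symbols occur in both $A$ and $B$.

A universal theory has **strong amalgamation** if any two models with a common submodel embed over it into a third model, with images meeting only in the submodel.

**Theorem 1 ([4]).** *A universal theory has general quantifier-free interpolation iff it has strong amalgamation.*

*Indexes and elements.* $\mathcal{LIA}$ is Presburger arithmetic, with integer division by each positive numeral. $\mathcal{RCF}$ is the theory of real closed ordered fields, with a function for each degree returning the least root of a polynomial (or $0$ if there is no least root). In these signatures both theories are universal, complete and decidable, and they eliminate quantifiers. Hence all embeddings between their models are elementary. An index is **infinite** if it exceeds every $n\in\mathbb N$. We write $i\gg j$ if $i>nj$ for all $n\in\mathbb N$.

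*Valued fields.* We write valuations as degrees:
$$|0|=-\infty,\qquad |ab|=|a|+|b|,\qquad |a+b|\le\max(|a|,|b|).$$
Put $\mathcal O(K)=\{a:|a|\le0\}$ and $\mathfrak m(K)=\{a:|a|<0\}$. A **unit** is an element of degree $0$. An extension is **immediate** if it enlarges neither the group of degrees nor the residue field $\mathcal O/\mathfrak m$.

A valued field is **henselian** if every $G\in\mathcal O[W]$ with $G(0)\in\mathfrak m$ and $G'(0)$ a unit has a root in $\mathfrak m$. That root is unique. All residue fields below have characteristic zero. We use three classical facts.

**(V1)** [9] Every valued field $L$ has a henselization $L^h$. This is an immediate algebraic henselian extension that embeds over $L$ into every henselian extension. A henselian field has no proper immediate algebraic extension, and its valuation extends uniquely to its algebraic closure. Its relatively algebraically closed subfields are henselian.

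**(V2)** [7,18] A henselian field is existentially closed, as a valued field, in each of its immediate extensions.

**(V3)** [23, Ch. V and VIII] Given finitely many $y_j\in\mathcal O(L^h)$, there are $w\in\mathfrak m(L^h)$ and $G,p_j,q\in\mathcal O(L)[W]$ with
$$G(w)=0,\qquad y_j=p_j(w)/q(w),$$
where $G$ is irreducible over $L$ and $G'(0),q(0)$ are units. This is the description of the henselization of $\mathcal O(L)$ as a union of standard étale extensions.

## 3 Arrays with MaxDiff and Convolution

There are three sorts: `INDEX`, a model of $\mathcal{LIA}$; `ELEM`, a model of $\mathcal{RCF}$; and `ARRAY`. The array symbols are $rd$, $wr$, $\mathtt{diff}$, the zero array $\varepsilon$, the operations $+,-,*,{}^{-1}$, and an $(n+1)$-ary operation $\mathtt{fix}_n$ for each $n\ge1$.

We usually omit $*$. We identify an element $e$ with the array $wr(\varepsilon,0,e)$, and put
$$X^i:=wr(\varepsilon,i,1),\qquad u:=(1-X^{-1})^{-1}.$$
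For $a\ne\varepsilon$ let $|a|:=\mathtt{diff}(a,\varepsilon)$. We read $|\varepsilon|$ as $-\infty$, so that $|a|<i$ abbreviates $a=\varepsilon\vee\mathtt{diff}(a,\varepsilon)<i$.

The axioms of $\mathcal{ARC}$ are those of $\mathcal{LIA}$ and $\mathcal{RCF}$, together with the universal closures of the following.

- **(A1)** $rd(wr(a,i,e),i)=e$; $\quad i\ne j\to rd(wr(a,i,e),j)=rd(a,j)$; $\quad rd(\varepsilon,i)=0$.
- **(A2)** $a\ne b\to rd(a,\mathtt{diff}(a,b))\ne rd(b,\mathtt{diff}(a,b))$; $\quad i>\mathtt{diff}(a,b)\to rd(a,i)=rd(b,i)$; $\quad\mathtt{diff}(a,a)=0$.
- **(A3)** $rd(a+b,i)=rd(a,i)+rd(b,i)$; $\quad rd(wr(\varepsilon,j,e)*a,i)=e\cdot rd(a,i-j)$.
- **(A4)** Arrays form a field with zero $\varepsilon$ and identity $X^0$; $\quad\varepsilon^{-1}=\varepsilon$; $\quad|ab|=|a|+|b|$.
- **(A5)** $i\le0\to rd(u,i)=1$.
- **(A6)** Let $y=\mathtt{fix}_n(a_0,\dots,a_n)$. If $|a_0|\le0$ and $|a_1|,\dots,|a_n|<0$, then $|y|\le0$ and $y=a_0+a_1y+\dots+a_ny^n$. Otherwise $y=\varepsilon$.

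In the **standard model**, arrays are the functions $\mathbb Z\to\mathbb R$ that vanish at all sufficiently large indexes, and
$$(a*b)[i]=\sum_j a[j]\,b[i-j].$$
This is the Laurent series field $\mathbb R((X^{-1}))$. The table lists some terms and their meanings there.

| Term | Value at index $i$ |
|---|---|
| $e\,a$ | $e\cdot a[i]$ |
| $X^{-k}a$ | $a[i+k]$ |
| $e\,uX^n$ | $e$ if $i\le n$, otherwise $0$ |
| $ua$ | $\sum_{j\ge i}a[j]$ |
| $b=a(1-eX^{-k})^{-1}$, with $k>0$ | $a[i]+e\cdot b[i+k]$ |

We write $\mathtt{sum}(a,i)$ for $rd(ua,i)$.

### 3.1 Our roadmap

Maxdiff supplies a form of induction. If $a-X^{-1}a=b-X^{-1}b$, then reading at $\mathtt{diff}(a,b)$ proves $a=b$. Two formulae can thus define local arrays by the same recurrence and make conflicting claims about their cells. Inverses and $\mathtt{fix}_n$ provide common names for such arrays.

We show that a model is a henselian valued field together with one linear functional, the sum of the cells with nonnegative index. The axioms determine this functional on arrays having only finitely many nonzero cells there. Elsewhere it is constrained only by linearity.

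Both main theorems therefore become questions of linear independence modulo those arrays. For amalgamation, we construct a valued field in which the two sides acquire no new dependence. For decidability, we show that independence can always be witnessed by a finite certificate.

## 4 Embeddings

**Definition 1.** A **monomial field** is a valued field $K$ whose group of degrees $\Lambda$ is a model of $\mathcal{LIA}$, together with a real closed subfield $E$ and a homomorphism $i\mapsto X^i$ from $\Lambda$ to $K^\times$, such that:

1. $|eX^i|=i$ for all $e\in E\setminus\{0\}$;
2. each $a\ne0$ has a leading coefficient $\mathrm{lc}(a)\in E$ with $|a-\mathrm{lc}(a)X^{|a|}|<|a|$.

Embeddings act on all three sorts and preserve this structure. Let $P(K)$ be the ring of finite sums of monomials $eX^i$, and put
$$\mathrm{Sp}(K):=P(K)+\mathfrak m(K).$$
We call the members of $\mathrm{Sp}(K)$ **sparse**. A family in $K$ is **free** if it is $E$-linearly independent modulo $\mathrm{Sp}(K)$. If $|a|\le n$ for some $n\in\mathbb N$, then $a$ is sparse, as one sees by subtracting at most $n+1$ leading terms.

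A **summation** is an $E$-linear map $\sigma:K\to E$ that vanishes on $\mathfrak m(K)$ and has $\sigma(X^i)=1$ for $i\ge0$. The $X^i$ with $i\ge0$ form a basis of $\mathrm{Sp}(K)/\mathfrak m(K)$. So all summations agree on $\mathrm{Sp}(K)$, and *the values of a summation on a free family can be prescribed arbitrarily*.

**Lemma 1.** *The models of $\mathcal{ARC}$ are exactly the henselian monomial fields equipped with a summation. Their embeddings are the embeddings of monomial fields that commute with the summations.*

*Proof.* Take a model. By (A2), an array is determined by its reads. Hence (A1)–(A3) give
$$wr(\varepsilon,i,e)*wr(\varepsilon,j,f)=wr(\varepsilon,i+j,ef)$$
and
$$wr(a,i,e)=a+(e-rd(a,i))X^i,\qquad \mathtt{diff}(a,b)=|a-b|\quad(a\ne b).\tag{1}$$
By (A2)–(A4) we have a monomial field, with $\mathrm{lc}(a)=rd(a,|a|)$.

For henselianity, take $G$ as in the definition, with $G(0)\ne0$. Substitute $W=YG(0)/G'(0)$ and divide by $G(0)$. The result is $1+Y+\sum_{l\ge2}a_lY^l$ with $a_l\in\mathfrak m$, which has a root in $\mathcal O$ by (A6).

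Since $|u|=0$, axioms (A3) and (A5) show that $\sigma(a):=rd(ua,0)$ is a summation. Moreover,
$$rd(a,i)=\sigma\big((1-X^{-1})X^{-i}a\big).\tag{2}$$

Conversely, take a henselian monomial field with a summation. Define $rd$, $wr$ and $\mathtt{diff}$ by (1) and (2), with $\mathtt{diff}(a,a)=0$. Then $rd$ is linear and commutes with shifts. It vanishes above the degree, and $rd(X^j,i)$ is $1$ for $i=j$ and $0$ otherwise. Also $rd(u,i)=\sigma(X^{-i})$. This gives (A1)–(A5).

The equation in (A6) has a solution in $\mathcal O$ by henselianity. The solution is unique, because two solutions satisfy $y-y'\in(y-y')\mathfrak m$. This uniqueness, together with (1) and (2), gives the claim about embeddings. ∎

In the next two lemmas, $(K_0,E_0,\Lambda_0)\subseteq(K,E,\Lambda)$ are monomial fields. Versions without the monomials $X^i$ appear in [16, §1.2].

**Lemma 2.** *Let finitely many $c_p\in E$ be linearly independent over $E_0$, and let finitely many $\lambda_q\in\Lambda$ lie in distinct cosets of $\Lambda_0$. For $a_{pq}\in K_0$,*
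$$\Big|\sum_{p,q}c_pX^{\lambda_q}a_{pq}\Big|=\max_{p,q}\,(\lambda_q+|a_{pq}|).$$

*Proof.* For fixed $q$, the leading terms in $\sum_pc_pa_{pq}$ cannot cancel, by independence of the $c_p$. The nonzero contributions of different $q$ have different degrees. ∎

**Lemma 3.** *A family in $K_0$ is free in $K_0$ iff it is free in $K$.*

*Proof.* One direction is clear. For the other, suppose a nontrivial $E$-combination of the family differs from some $f\in P(K)$ by an element of $\mathfrak m(K)$. Choose $c_p$ and $\lambda_q$ as in Lemma 2, with $\lambda_1=0$, so that:

- the combination is $\sum_pc_pb_p$, where the $b_p$ are $E_0$-combinations of the family, not all trivial;
- $f=\sum_{p,q} c_pX^{\lambda_q}f_{pq}$ with $f_{pq}\in P(K_0)$.

Lemma 2 gives $|b_p-f_{p1}|<0$ for all $p$. So the family is not free in $K_0$. ∎

The next lemma is a form of the Ax–Kochen–Ershov theorem (cf. [7]). We include its derivation from (V2).

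**Lemma 4.** *If $K_0\subseteq K_1$ are henselian monomial fields, then $K_1$ embeds over $K_0$ into an ultrapower of $K_0$.*

*Proof.* Choose an ultrapower $K_0^U$ that is $\mathrm{card}(K_1)^+$-saturated [5]. By quantifier elimination, $E_1$ and $\Lambda_1$ embed into $E_0^U$ and $\Lambda_0^U$ over $E_0$ and $\Lambda_0$.

Take a basis $(c_p)$ of $E_1$ over $E_0$ and coset representatives $(\lambda_q)$ of $\Lambda_0$ in $\Lambda_1$. By Lemma 2, the $c_pX^{\lambda_q}$ form a $K_0$-basis of the ring generated by $K_0$ and $P(K_1)$. Lemma 2 also applies to their images. We thus obtain a degree-preserving embedding of this ring, and of its fraction field $L$, into $K_0^U$.

The extension $L\subseteq K_1$ is immediate. The embedding extends to $L^h$ by (V1), and then to $K_1$ by (V2) and saturation. It preserves degrees, because each $a\ne0$ is $X^{|a|}$ times a unit. ∎

Call a term or formula **shallow** if it uses $rd$ and $wr$ only in the forms
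$$\mathrm{lc}(a)=rd(a,\mathtt{diff}(a,\varepsilon)),\qquad eX^i=wr(\varepsilon,i,e).$$
Let $\mathcal H$ be the theory of henselian monomial fields in this shallow language.

**Corollary 1 (Ax–Kochen–Ershov).** *$\mathcal H$ is complete and decidable, and it has effective quantifier elimination.*

*Proof.* Its models are closed under substructures, and it is model complete by Lemma 4 and Robinson's test. So it eliminates quantifiers. Let $\mathbb R_{\rm alg}$ be the field of real algebraic numbers. The henselization of $\mathbb R_{\rm alg}(X)$ embeds in every model, so $\mathcal H$ is complete. Effectivity follows because $\mathcal H$ is recursively axiomatized. ∎

## 5 Amalgamation

**Theorem 2.** *$\mathcal{ARC}$ has strong amalgamation, and hence general quantifier-free interpolation.*

*Proof.* Let $(K_0,\sigma_0)$ be a submodel of $(K_1,\sigma_1)$ and $(K_2,\sigma_2)$. We first amalgamate the monomial fields by the usual ultrapower construction. By Lemma 4 we may assume
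$$K_1\subseteq K_0^U\subseteq K:=K_2^U.$$
Embed $K_2$ diagonally into $K$. In each sort $K_0^U\cap K_2=K_0$, so $K_1$ and $K_2$ meet only in $K_0$. It remains to find a summation on $K$ extending $\sigma_1$ and $\sigma_2$.

Choose a maximal free family $\mathcal B_0$ in $K_0$. By Lemma 3 it extends to a maximal free family $\mathcal B_0\sqcup\mathcal B_i$ in $K_i$, for $i=1,2$. We claim that $\mathcal B_0\sqcup\mathcal B_1\sqcup\mathcal B_2$ is free in $K$.

Suppose that in $K$ we have finite sums with
$$\Big|\sum_l d_lb_l+\sum_jc_ja_j-\sum_ke_kX^{i_k}\Big|<0,$$
where the $b_l$ are distinct members of $\mathcal B_2$ and the $a_j$ are distinct members of $\mathcal B_0\sqcup\mathcal B_1$. By Łoś's theorem this inequality holds in $K_2$ at $U$-almost every coordinate $\xi$.

At such a coordinate each $a_j(\xi)$ lies in $K_0$, which is spanned by $\mathcal B_0$ and $\mathrm{Sp}(K_0)$. Hence $\sum_ld_l(\xi)b_l$ lies in the $E_2$-span of $\mathcal B_0$ and $\mathrm{Sp}(K_2)$. This forces $d_l(\xi)=0$ for all $l$. Thus all $d_l$ vanish. Then all $c_j$ vanish, by Lemma 3 applied to $K_1\subseteq K$. The claim follows.

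Now choose a summation $\sigma$ on $K$ that agrees with $\sigma_i$ on $\mathcal B_i$, for $i=0,1,2$. It also agrees with $\sigma_i$ on $\mathrm{Sp}(K_i)$, and hence on all of $K_i$. By Lemma 1, $(K,\sigma)$ is a strong amalgam. Theorem 1 gives interpolation. ∎

## 6 Satisfiability

Unsatisfiability modulo $\mathcal{ARC}$ is recursively enumerable by the completeness theorem. We show that satisfiability is recursively enumerable too. Corollary 1 does not give this directly. Freeness is an infinite conjunction, since there is no bound on the number of monomials in a sparse array.

A **basic constraint** is a finite conjunction of:

- quantifier-free $\mathcal{LIA}$-formulae in index variables;
- quantifier-free $\mathcal{RCF}$-formulae in element variables;
- polynomial equations with integer coefficients in array variables;
- formulae $x=eX^i$ and $|x|=i$, where $x,e,i$ are variables. The latter includes $x\ne\varepsilon$.

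A **freeness problem** $(\varphi;a_1,\dots,a_s)$ consists of a basic constraint and a list of array variables. A **solution** is an assignment in a henselian monomial field that satisfies $\varphi$ and makes $a_1,\dots,a_s$ free.

**Lemma 5.** *A quantifier-free formula $\chi$ is $\mathcal{ARC}$-satisfiable iff there are a solvable freeness problem $(\varphi;a_1,\dots,a_s)$ and element variables $e_1,\dots,e_s$ such that*
$$\varphi\wedge\bigwedge_j\sigma(a_j)=e_j\ \vdash_{\mathcal{ARC}}\ \chi.\tag{3}$$

*Proof.* Given a solution, choose a summation with $\sigma(a_j)=e_j$. By Lemma 1 and (3), we get a model of $\chi$.

Conversely, fix a model and an assignment satisfying $\chi$, and name the values of all subterms by variables. With further variables for intermediate values, each operation in $\chi$ is described by true basic constraints and true atoms $\sigma(x)=e$:

- For $rd$, $wr$ and $\mathtt{diff}$, use (1) and (2), or record that the arguments of $\mathtt{diff}$ are equal.
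- For $y=x^{-1}$, record $xy=1$ or $x=y=\varepsilon$.
- For $\mathtt{fix}_n$, record the degree or the vanishing of each argument and of the result, and the equation of (A6) when it applies. By uniqueness, this determines the result.

Record also the truth value of each atom of $\chi$. For an array disequality, record the degree of the difference. The resulting conjunction entails $\chi$.

Among the arguments of $\sigma$, choose a maximal free subfamily $a_1,\dots,a_s$, with atoms $\sigma(a_j)=e_j$. For each other atom $\sigma(x)=e$, the model satisfies a relation
$$x=\sum_jc_ja_j+\sum_lf_lX^{i_l}+y,\qquad i_l\ge0,\qquad |y|<0,\qquad e=\sum_jc_je_j+\sum_lf_l.$$
With new variables this is a basic constraint. Together with the atoms $\sigma(a_j)=e_j$, it entails $\sigma(x)=e$. Replacing each such atom by its relation gives (3). ∎

The following two lemmas are proved in the Appendix. The first removes arrays that are transcendental over the monomials. The second describes the remaining arrays by algebraic power series, whose freeness can be certified by a determinant.

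**Lemma 6.** *A solvable freeness problem has a solution, in some $K$, in which all array variables are algebraic over the fraction field of $P(K)$.*

**Lemma 7.** *The freeness problems having a solution as in Lemma 6 form a recursively enumerable set.*

**Theorem 3.** *Satisfiability of quantifier-free formulae modulo $\mathcal{ARC}$ is decidable.*

*Proof.* Run two searches in parallel. The first looks for a proof of $\neg\chi$. The second enumerates the solvable freeness problems, by Lemmas 6 and 7, and looks for a proof of an entailment (3). By Lemma 5 exactly one search succeeds. ∎

All sorts are infinite in every model. So Theorem 3 extends to formulae with free function and relation symbols, by the Nelson–Oppen method [20].

## 7 An interpolation algorithm

By Theorems 2 and 3, general interpolants can be computed by enumerating candidates. When $A$ and $B$ have no free function or relation symbols, there is also a hierarchical procedure in the style of [11,26,27]. It uses $\mathcal H$ as a black box.

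Using (1) and (2), rewrite $A$ as $A_0\wedge\Delta_A$. Here $A_0$ is shallow, and $\Delta_A$ is a finite set of definitions $\sigma(t)=e$, with $t$ shallow and $e$ fresh. Rewrite $B$ as $B_0\wedge\Delta_B$ in the same way.

For $\Delta=\{\sigma(t_j)=e_j\}_j$, let $C_n(\Delta)$ be the shallow formula
$$\forall\bar c,\bar f,\bar i\ \Big(\bigwedge_{l=1}^n i_l\ge0\ \wedge\ \Big|\sum_jc_jt_j-\sum_{l=1}^nf_lX^{i_l}\Big|<0\ \to\ \sum_jc_je_j=\sum_{l=1}^nf_l\Big).$$
It follows from $\Delta$, and it becomes stronger as $n$ or $\Delta$ grows. Conversely, suppose all $C_n(\Delta)$ hold in a model $K$ of $\mathcal H$. Then $t_j\mapsto e_j$ extends linearly the values forced on $\mathrm{Sp}(K)$, so some summation makes $\Delta$ true.

> **Loop** (for $n=1,2,\dots$). Choose the next shallow array term $t$ in the common variables, in a fair order. Add $\sigma(t)=e$ to both $\Delta_A$ and $\Delta_B$, where $e$ is fresh and is common from now on. Stop if
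> $$A_0\wedge C_n(\Delta_A)\wedge B_0\wedge C_n(\Delta_B)$$
> is $\mathcal H$-unsatisfiable.

On stopping, existentially quantify the non-common variables of $A_0\wedge C_n(\Delta_A)$ and eliminate quantifiers by Corollary 1. Then replace the introduced common variables by their definitions. The result follows from $A$ and contradicts $B$.

**Theorem 4.** *If $A\wedge B$ is $\mathcal{ARC}$-unsatisfiable, the loop terminates.*

*Proof.* By Theorem 2 there is an interpolant. Write it using $\sigma$ and shallow operations. After finitely many steps all its $\sigma$-subterms have names, so it becomes a shallow formula $\theta_0$ in the common variables.

Fix $\Delta_A$ and $\Delta_B$ at that step. By the converse remark above, $A_0$ and all the $C_n(\Delta_A)$ entail $\theta_0$ modulo $\mathcal H$. Likewise $B_0$ and all the $C_n(\Delta_B)$ entail $\neg\theta_0$. By compactness a single $n$ suffices for both, so the test eventually succeeds. ∎

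## 8 When arrays are standard

Call a formula **additive** if its arrays are built from variables and $\varepsilon$ by $wr$, $+$, $-$ and multiplication by elements. These arrays may occur in equalities and as arguments of $\mathtt{diff}$, $rd$ and $\mathtt{sum}$, with arbitrary index terms.

The formulae of [11] over $\mathcal{LIA}$ translate into additive ones. Take $0$ as the undefined element and ignore cells with negative index. Equality then becomes $|a-b|<0$, maxdiff becomes $\max(0,\mathtt{diff}(a,b))$, and reads at negative indexes are replaced by $0$.

**Theorem 5.**

1. *Quantifier-free satisfiability in the standard model is undecidable.*
2. *A quantifier-free formula that is shallow or additive is $\mathcal{ARC}$-satisfiable iff it is satisfiable in the standard model.*

*Proof.* (1) In the standard model, the element $rd(u^2,i)$ ranges exactly over $\mathbb N$ as $i$ varies. Polynomial equations between such elements express Hilbert's tenth problem.

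(2) For shallow formulae, use the completeness of $\mathcal H$.

Suppose an additive formula holds in some model. Let $i_1<\dots<i_n$ list $0$, the values of its index terms, and the values of $\mathtt{diff}$ on all pairs of its arrays, including $\varepsilon$. Since $\mathcal{LIA}$ is complete, there are integers $i'_1<\dots<i'_n$ satisfying the same arithmetic relations occurring in the formula, with the same member equal to $0$ and the same pairs adjacent.

For an array $a$ with $|a|\le i_n$, define $a^\circ:\mathbb Z\to E$ by
$$a^\circ[i'_k]=rd(a,i_k),\qquad a^\circ[i'_k+1]=\mathtt{sum}(a,i_k+1)-\mathtt{sum}(a,i_{k+1})\quad\text{if }i_k+1<i_{k+1},$$
and by $0$ elsewhere. The map $a\mapsto a^\circ$ is linear and sends $X^{i_k}$ to $X^{i'_k}$. It therefore preserves reads and writes at the listed indexes. It preserves sums there by telescoping, since $\mathtt{sum}(a,i)=rd(a,i)+\mathtt{sum}(a,i+1)$. If $|a-b|=i_k$, then $|a^\circ-b^\circ|=i'_k$, so it also preserves the relevant diffs and disequalities.

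Only finitely many cells are involved. By the completeness of $\mathcal{RCF}$, their contents can be taken in $\mathbb R$. ∎

For example, $rd(u^2,-i)\ge0$ is true in the standard model but is not provable. For infinite $i$ the array $uX^i$ is not sparse, so $\sigma(uX^i)$ can be $-1$.

For the following programs, which include that of Figure 1, nothing is lost. Fix an index variable $N\ge0$. **Causal terms** are built from array variables and $uX^N$ by sums, scalar multiples, shifts $X^{-k}t$ with $k\ge0$, and products $X^{-N}tt'$.

A **recurrence program** acts on arrays that vanish outside $[0,N]$. It is a sequence of loops
$$\texttt{for } I:=N \texttt{ downto } 0 \texttt{ do } b[I]:=rd(t,I),\qquad t=t_0+X^{-1}t_1.$$
Here $t_0,t_1$ are causal, and $b$ occurs neither in $t_0$, nor in earlier loops, nor in the precondition.

Pre- and postconditions are Boolean combinations of $\mathcal{LIA}$-atoms, $\mathcal{RCF}$-atoms and formulae $|t'|<i$, with $t'$ causal and $i\ge0$. All scalars and indexes in causal terms and in these conditions are pure $\mathcal{RCF}$- or $\mathcal{LIA}$-terms not containing $I$. The sign conditions on $N,k,i$, and $|a|\le N$ for every array variable $a$, are standing assumptions.

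**Corollary 2.** *A recurrence program is correct for all values of its parameters iff its postcondition follows modulo $\mathcal{ARC}$ from the standing assumptions, the precondition, and the formulae $|b-t|<0$ of its loops. Correctness is therefore decidable, and every correct program has a proof with quantifier-free invariants.*

*Proof.* By induction on terms, in any model, causal terms have degree at most $N$. Moreover, changing their arguments by arrays of degree at most $i$ changes their value by an array of degree at most $i$.

Thus $|b-t(b)|\le I$ holds on entry to a loop. If it holds and $b'=wr(b,I,rd(t(b),I))$, then $|b'-t(b)|<I$ and $|t(b')-t(b)|<I$. So it is an invariant, and it gives $|b-t|<0$ on exit. Facts established earlier are unaffected, because they do not mention $b$. This proves that the entailment implies correctness.

The entailment is shallow. If it fails, it fails in the standard model, by Theorem 5. Setting all cells with negative index to zero changes none of its atoms. Given the other arrays, $|b-t(b)|<0$ determines $b$ on $[0,N]$, because $t$ strictly decreases the degree of a difference in $b$. So the counterexample is a run of the program. ∎

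## 9 Conclusions and further work

Maxdiff can be combined with sums, symbolic shifts and convolution, together with unrestricted reads and writes, in an axiomatic theory that is decidable and has general quantifier-free interpolation.

The decision procedure is a search for certificates, and we have no complexity bound for it. Finding one, at least when products of two array variables are excluded, is the main open problem. The language also has limits. It has no pointwise products or pointwise inequalities of arrays, and it has no operation for comparing two arrays only *below* a given index. It remains to determine which of these can be added.

## A Appendix

### A.1 Proof of Lemma 6

Take a solution of $(\varphi;a_1,\dots,a_s)$ in $(K,E,\Lambda)$. Let $x_j$ be the nonzero values of the array variables, and put $y_j=X^{-|x_j|}x_j$. Let $F$ be the fraction field of $P(K)$. Suppose the $x_j$ have transcendence degree $d>0$ over $F$. It suffices to construct a solution for which this number is smaller.

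Choose a transcendence basis $z_1,\dots,z_{d-1},z$. Let $L$ be the relative algebraic closure of $F(z_1,\dots,z_{d-1})$ in $K$. It is a henselian monomial field with the same $E$ and $\Lambda$. Since $K$ is immediate over $L(z)$, (V1) places the $y_j$ in $L(z)^h$.

We will express the solution in terms of a small parameter $t$, and then replace $t$ by a value that keeps the $a_j$ free.

**Step 1: a local parameter.** Extend the valuation to an algebraic closure of $K$. The set $\{|z-b|:b\in L\}$ has no least element, since the leading term of $z-b$ belongs to $L$.

By contrast, let $\alpha$ be algebraic over $L$, and let $b_\alpha\in L$ be the mean of its conjugates. By (V1), all conjugates are at the same distance from any $b\in L$. Hence $|b_\alpha-b|\le|\alpha-b|$, and so $|\alpha-b_\alpha|\le|\alpha-b|$. Thus $\{|\alpha-b|:b\in L\}$ has a least element.

If $|z-b|>|z-\alpha|$ held for all $b\in L$, the two sets would coincide. So some $b\in L$ has $|z-b|\le|z-\alpha|$. Given finitely many $\alpha$, we can therefore improve $b$ and choose $\gamma\in\Lambda$ so that, for all of them,
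$$|z-b|<\gamma<|z-\alpha|=|b-\alpha|.$$

Apply (V3) to the $y_j$ over $L(z)$. The nonzero coefficients of $G,p_j,q$ are quotients of polynomials $h(z)$ over $L$. Choose $b,\gamma$ as above for all roots of these polynomials, and put $t=X^{-\gamma}(z-b)\in\mathfrak m(K)$. Then
$$h(b+X^\gamma T)=h(b)\prod_\alpha\Big(1+\frac{X^\gamma T}{b-\alpha}\Big),$$
where the product runs over the roots of $h$ with multiplicity and lies in $1+T\mathcal O(L)[T]$. So each coefficient is an element of $\mathcal O(L)$ times a quotient of two such products, evaluated at $t$.

Clearing these unit denominators gives $G,p_j,q\in\mathcal O(L)[T,W]$ with
$$G(t,w)=0,\qquad y_j=p_j(t,w)/q(t,w).$$
Here $G(t,W)$ is irreducible over $L(t)$, and $\partial_WG(0,0)$, $p_j(0,0)$, $q(0,0)$ are units. After translating $W$ by the root of $G(0,W)$ in $\mathfrak m(L)$, we may also assume $G(0,0)=0$.

Now let $K'\supseteq L$ be any henselian monomial field, and let $t'\in\mathfrak m(K')$ be transcendental over $L$. Let $w'\in\mathfrak m(K')$ be the root of $G(t',W)$. Then $(t,w)\mapsto(t',w')$ defines a field embedding $f\mapsto f'$ of $L(t,w)$ into $K'$ over $L$.

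This embedding fixes the monomials of $K$ and preserves polynomial equations. It also preserves each $|x_j|$, because $y'_j$ is a unit. *So the $x'_j$ satisfy $\varphi$*, with the other variables unchanged. The choice $K'=K$, $t'=t$ gives the original solution.

**Step 2: a Taylor estimate.** The polynomial $G(T,W)$ has a formal root $\hat w\in T\mathcal O(L)[[T]]$. The embedding $(t,w)\mapsto(T,\hat w)$ assigns an expansion $\sum_kf_kT^k\in L[[T]]$ to each $f$ in the $L$-span of the $y_j$.

We claim that $\delta(f):=\max_{k\ge1}|f_k|$ exists in $\Lambda\cup\{-\infty\}$, and that for every choice of $t'$ and every $n\ge1$,
$$\Big|f'-\sum_{k<n}f_k\,t'^k\Big|\le\delta(f)+n|t'|.\tag{4}$$

Scale $f$ so that $f=p(t,w)/q(t,w)$ with $p\in\mathcal O(L)[T,W]$. Let $R$ be the ring generated by the coefficients of $G,p,q$, localized at its intersection with $\mathfrak m(L)$. Let $B$ be $R[t',w']$, localized at its intersection with $\mathfrak m(K')$. Both rings are Noetherian and local, and $B\subseteq\mathcal O(K')$.

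Write $G=TG_1(T,W)+WG_2(W)$. Since $G_2(0)$ is a unit, $w'\in t'B$. Hence $B=R+t'B$. Iterating, every element of $B$ is congruent modulo $t'^mB$ to a polynomial in $t'$ over $R$ of degree less than $m$. This polynomial is the truncation of its formal expansion, because $(t',w')\mapsto(T,\hat w)$ maps $B$ into $R[[T]]$.

Let $J$ be the ideal of $R$ generated by the $f_k$ with $k\ge1$. Finitely many of them generate it. So $\delta(f)$ exists and bounds the degrees in $JB$. The element
$$\Big(f'-\sum_{k<n}f_kt'^k\Big)\Big/t'^n$$
lies in $JB+t'^mB$ for every $m$. By Krull's intersection theorem it lies in $JB$. This proves (4).

**Step 3: a unit that prevents sparseness.** Let $V$ be the $E$-span of $a_1,\dots,a_s$. For $f\in V$ with $\delta(f)>-\infty$, let $k(f)$ be the least $k\ge1$ with $|f_k|=\delta(f)$.

Elements with distinct pairs $(\delta(f),k(f))$ are linearly independent. Indeed, in a combination take the summand with largest $\delta$ and, among those, least $k$. Its $k$-th coefficient cannot cancel. So $k(f)$ is bounded on $V$, say by $k_0$.

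Let $V_1\subseteq L$ be the finite-dimensional $E$-space spanned by the $f_k$ with $f\in V$ and $1\le k\le k_0$. We find a unit $\rho\in L$ with the following property.

> $(\ast)$ If $0\ne h\in V_1$, $1\le k\le k_0$ and $p\in P(L)$, then $|h\rho^k-p|\ge|h|-n$ for some $n\in\mathbb N$.

Consider the field
$$\kappa=\{a\in L:\exists n\in\mathbb N\ \ |a|\le n\}\,\big/\,\{a\in L:\forall n\in\mathbb N\ \ |a|<-n\}.$$
It contains $E(X)$. Choose a basis $(h_l)$ of $V_1$ with pairwise distinct degrees. One exists because two elements of equal degree have proportional leading terms. Let $\kappa_0\subseteq\kappa$ be generated over $E(X)$ by the classes of the $h_lX^{-|h_l|}$. Then for every nonzero $h\in V_1$, the class of $hX^{-|h|}$ is a nonzero element of $\kappa_0$.

Since $\kappa_0$ is finitely generated over $E(X)$, the algebraic closure of $E(X)$ in $\kappa_0$ has finite degree. Choose a prime $\ell$ larger than this degree and than $k_0$. By henselianity there is a unit $\rho\in L$ with $\rho^\ell=1+X^{-1}$.

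The class of $\rho$ has degree $\ell$ over $E(X)$, by Eisenstein's criterion, so it is not in $\kappa_0$. Neither is the class of $\rho^k$ for $1\le k\le k_0$, since $k$ and $\ell$ are coprime.

If $(\ast)$ failed, $h\rho^kX^{-|h|}$ and $pX^{-|h|}$ would have the same class. The class of the latter lies in $E[X^{-1}]$. This would put the class of $\rho^k$ in $\kappa_0$, a contradiction.

**Step 4: the new solution.** By compactness, some elementary extension of $L$ has an index group $\Lambda'$ containing an infinite $\eta$ with $\lambda\gg\eta$ for every infinite $\lambda\in\Lambda$. The multiples of $\eta$ lie in distinct cosets of $\Lambda$.

Let $K'$ be the henselization of $L(X^\lambda:\lambda\in\Lambda')$. By Lemma 2, it is a monomial field with element field $E$ and index group $\Lambda'$. Put
$$t'=\rho X^{-\eta}.$$
This is transcendental over $L$, again by Lemma 2. By Step 1 the $x'_j$ satisfy $\varphi$. Their transcendence degree over the fraction field of $P(K')$ is at most $d-1$.

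It remains to show that $f'$ is not sparse when $0\ne f\in V$. Suppose it is.

*Case 1: $\delta(f)\le n$ for some $n\in\mathbb N$.* Apply (4) to both $t$ and $t'$. It shows that $f-f_0$ and $f'-f_0$ have degree at most $n$, so they are sparse. Hence $f_0$ is sparse in $K'$, and by Lemma 3 it is sparse in $L$. Then $f$ is sparse in $K$, contradicting freeness.

*Case 2: $\delta:=\delta(f)$ is infinite.* Put $k=k(f)$. Then $\delta-(k+1)\eta>0$. By (4) and the sparseness of $f'$, some $p\in P(K')$ satisfies
$$\Big|\sum_{l=0}^kf_l\rho^lX^{-l\eta}-p\Big|\le\delta-(k+1)\eta.$$
Write the part of $p$ with exponents in $\Lambda-k\eta$ as $\tilde pX^{-k\eta}$, with $\tilde p\in P(L)$. Lemma 2 gives
$$|f_k\rho^k-\tilde p|\le\delta-\eta=|f_k|-\eta.$$
Since $\eta$ is infinite, this contradicts $(\ast)$. ∎

### A.2 Proof of Lemma 7

We turn an algebraic solution into finite data, move those data to fixed computable structures, and show that they can be checked there.

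**Step 1: formal power series.** Take a solution as in Lemma 6. By (V1) its arrays lie in $F^h$, where $F$ is the fraction field of $P(K)$.

Let $H(E,\Lambda)$ be the Hahn field of series $\sum_{i\in\Lambda} e_iX^i$ whose support contains no infinite increasing sequence. It is a henselian monomial field, so $F^h$ embeds in it. By Lemma 3 we may regard the solution as lying in $H(E,\Lambda)$. There, a series is sparse iff it has only finitely many terms of nonnegative degree.

Apply (V3) over $F$ to the units $X^{-|x_j|}x_j$, where the $x_j$ are the nonzero array values. Each element of $\mathcal O(F)$ is a quotient of two elements of $P(K)\cap\mathcal O(F)$ with unit denominator. So we may assume that the coefficients of $G,p_j,q$ lie in $P(K)\cap\mathcal O(F)$.

In an ordered abelian group, any finite set of positive elements lies in the monoid generated by finitely many positive, $\mathbb Z$-linearly independent elements [8]. Apply this to the nonzero absolute values of the exponents in $G,p_j,q$, of the degrees $|x_j|$, and of the values of the index variables. Call the generators $g_1,\dots,g_r$. For $\nu\in\mathbb Z^r$ put
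$$\langle\nu\rangle=-\sum_l\nu_lg_l.$$

Let $Y=(Y_1,\dots,Y_r)$. The substitution $Y^\nu\mapsto X^{\langle\nu\rangle}$ embeds $E[[Y]][Y_1^{-1},\dots,Y_r^{-1}]$ into $H(E,\Lambda)$. It is well defined by Dickson's lemma and injective by independence of the $g_l$.

We may now view $G,p_j,q$ as polynomials in $E[Y,W]$, with
$$G(0,0)=0,\qquad\partial_WG(0,0)\ne0,\qquad p_j(0,0)\ne0,\qquad q(0,0)\ne0.\tag{5}$$
The formal root $\hat w\in E[[Y]]$ of $G$ with zero constant term is mapped to $w$, by uniqueness of the root in $\mathfrak m$. So each array value is zero or is the image of a series
$$\hat x_j=Y^{m_j}\,p_j(Y,\hat w)/q(Y,\hat w),\qquad m_j\in\mathbb Z^r.\tag{6}$$
Each index variable $i$ has value $\langle\nu_i\rangle$ for some $\nu_i\in\mathbb Z^r$.

**Step 2: slices.** A **slice** is a set $\nu+\mathbb Z^J\subseteq\mathbb Z^r$, obtained by varying the coordinates of $\nu$ in a nonempty set $J\subseteq\{1,\dots,r\}$. It is **high** if $\langle\nu\rangle\gg g_l$ for all $l\in J$. Every exponent $\nu'$ in a high slice has $\langle\nu'\rangle>0$. So a series with infinitely many terms in a high slice has a non-sparse image.

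Conversely, suppose a series has infinitely many exponents $\nu$ with $\langle\nu\rangle\ge0$. Its exponents are bounded below in each coordinate. Hence there is a sequence $\nu^0,\nu^1,\dots$ of distinct such exponents in which each coordinate is constant or strictly increasing. Let $J$ be the set of increasing coordinates. For $l\in J$ and all $n$,
$$0\le\langle\nu^n\rangle\le\langle\nu^0\rangle-ng_l.$$
So $\nu^0+\mathbb Z^J$ is a high slice containing infinitely many terms of the series.

For each high slice, the vectors $c\in E^s$ such that $\sum_j c_j\hat a_j$ has finitely many terms in that slice form a subspace. By freeness these subspaces intersect in $0$. Finitely many of them already do.

A **presentation** over $(E,\Lambda)$ consists of elements $g_l\in\Lambda$, vectors $\nu_i$, values for the element variables, series as in (5) and (6) (or zero) for the array variables, and finitely many slices, subject to four conditions.

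- **(P1)** The $g_l$ are positive and linearly independent. The values $\langle\nu_i\rangle$ satisfy the $\mathcal{LIA}$-part of $\varphi$, and the listed slices are high.
- **(P2)** The element values satisfy the $\mathcal{RCF}$-part of $\varphi$.
- **(P3)** The series satisfy the polynomial equations of $\varphi$. For each conjunct $x_j=eX^i$ we have $\hat x_j=eY^{\nu_i}$. For each conjunct $|x_j|=i$ we have $\hat x_j\ne0$ and $m_j=\nu_i$.
- **(P4)** Every nontrivial $E$-combination of the $\hat a_j$ has infinitely many terms in some listed slice.

We have obtained a presentation from the solution. Conversely, any presentation yields an algebraic solution in $H(E,\Lambda)$. Note that (P1) does not involve $E$, while (P2)–(P4) involve neither $\Lambda$ nor the $g_l$.

**Step 3: a finite witness for (P4).** Call a nonzero $Q\in E[Y,Z]$ with $Q(Y,h)=0$ an **annihilator** of $h\in E[[Y]]$. The series having an annihilator are closed under ring operations, inversion of invertible series and exact division by a variable.

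They are also closed under setting $Y_l=0$. To see this, divide $Q$ by the largest power of $Y_l$ dividing it, and then set $Y_l=0$. Combining these operations extracts the coefficient of any power of $Y_l$. So these series are closed under restriction to a slice.

Choose $\mu$ with all $Y^\mu\hat a_j\in E[[Y]]$. For each listed slice $S$, let $h_{S,j}$ be $Y^\mu$ times the restriction of $\hat a_j$ to $S$. Choose annihilators of all the $h_{S,j}$, and let $D$ bound their total degrees.

*If $\sum_jc_jh_{S,j}$ is a polynomial, its total degree is at most $D$.* Indeed, total degree is a valuation on $E(Y)$, and it extends to the finite extension generated by the $h_{S,j}$. Each $h_{S,j}$ has value at most $D$. Otherwise the term with the highest power of $Z$ in its annihilator would strictly dominate all others. The same bound then holds for every $E$-combination.

It follows that (P4) holds iff there are listed slices $S_1,\dots,S_s$ and exponents $\tau_1,\dots,\tau_s\in\mathbb N^r$, each of total degree greater than $D$, such that
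$$\det\big(\text{coefficient of }Y^{\tau_k}\text{ in }h_{S_k,j}\big)_{k,j}\ne0.\tag{7}$$
A **certificate** is a presentation together with $\mu$, the annihilators, $D$, and such $S_k,\tau_k$.

**Step 4: real algebraic coefficients.** Let $C\subseteq E$ be the $\mathbb Q$-algebra generated by:

- the element values and the coefficients of all polynomials in the certificate;
- the inverses of the nonzero quantities in (5) and (7);
- the inverse of one nonzero coefficient of each annihilator.

All coefficients of $\hat w$ and of the series (6) lie in $C$. The algebra $C$ is finitely presented, and $\mathbb R_{\rm alg}$ is an elementary substructure of $E$. So there is a homomorphism $C\to\mathbb R_{\rm alg}$ under which (P2) remains true.

Applied coefficientwise, this homomorphism preserves all the series identities and nonvanishing conditions of the certificate. We may therefore assume $E=\mathbb R_{\rm alg}$.

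**Step 5: polynomial indexes.** Let $\Lambda_\omega=\mathbb Z+\omega\mathbb Q[\omega]$, where $\omega$ is an indeterminate. Order it by the sign of the leading coefficient. It is a computable model of $\mathcal{LIA}$. We show that (P1) can be met in $\Lambda_\omega$.

Let $y$ be the tuple consisting of the $g_l$ and of $\langle\nu\rangle$ for the base point $\nu$ of each listed slice. Let the Presburger formula $\psi(y)$ state:

- that all entries are positive;
- the linear equations defining the additional entries from the $g_l$;
- the $\mathcal{LIA}$-part of $\varphi$, evaluated at the $\langle\nu_i\rangle$.

The solutions of $\psi$ form a finite union of linear sets [13], and this decomposition holds in every model of $\mathcal{LIA}$. Hence
$$y=b+n_1v_1+\dots+n_mv_m,$$
where $b$ and the $v_k$ are vectors over $\mathbb N$ and the $n_k\in\Lambda$ are nonnegative. Every choice of nonnegative multipliers, in any model, gives a tuple satisfying $\psi$.

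Absorb the finite $n_k$ into $b$, and order the remaining ones so that $n_1\le\dots\le n_m$. Put
$$y'=b+\omega v_1+\dots+\omega^mv_m.$$
Then $y'$ satisfies $\psi$. An integer linear relation among the entries of $y'$ holds for $b$ and for each $v_k$, hence also for $y$. So the new $g_l$ are independent.

Finally, suppose $y_\alpha\gg y_\beta$ for two entries. Then the largest $k$ contributing to $y_\alpha$ exists and exceeds every $k$ contributing to $y_\beta$. Hence $y'_\alpha\gg y'_\beta$, and the slices remain high.

**Step 6: checking certificates.** Candidate certificates over $(\mathbb R_{\rm alg},\Lambda_\omega)$ are finite objects and can be enumerated. Condition (P1) is decidable, since $\gg$ between positive elements is comparison of polynomial degrees. Conditions (P2) and (5) are decidable. So is (7), since individual coefficients of the series are computable.

It remains to check the identities in (P3) and the annihilator equations. After clearing monomial denominators, these are identities in $\mathbb R_{\rm alg}[[Y]]$. Represent a series by a program for its coefficients together with an annihilator. For $\hat w$, the polynomial $G$ is an annihilator. The closure operations of Step 3 are effective on these representations, using resultants for sums and products. So we only need a zero test.

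Let $Q=Z^nQ_1$ annihilate $h$, with $Q_1(Y,0)\ne0$. If $h\ne0$, then $Q_1(Y,h)=0$, so $h$ divides $Q_1(Y,0)$ in the power series ring. Therefore $h$ has a nonzero term of total degree at most that of $Q$. Inspecting those finitely many coefficients decides whether $h=0$.

A freeness problem thus has an algebraic solution iff it has a certificate over $(\mathbb R_{\rm alg},\Lambda_\omega)$, and being such a certificate is decidable. ∎
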